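# GQ(λ) for a whole class of options: uniform convergence from one stream of experience, and its exact threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy temporal-difference learning lets an agent answer many predictive questions from one stream of experience, yet the convergence theorems for GQ(λ) and its relatives treat one question at a time. We prove that GQ(λ), without projection or clipping, converges with probability one *uniformly over an infinite class of questions*. The state space may be continuous and the eligibility traces may have infinite variance. We also determine when such a result is possible. Let $\Pi$ be a class of target policies with finite fat-shattering dimension at every scale, and let $\log\sigma(\Pi)$ be its asymptotic per-step minimax regret under logarithmic loss. If $(1-\beta)\lambda\,\sigma(\Pi)<1$, uniform convergence holds in every geometrically ergodic environment. If $(1-\beta)\lambda\,\sigma(\Pi)>1$, there is an environment in which it fails for every non-summable step-size sequence. It follows that traces of every length are safe exactly when $\Pi$ is learnable online. Finite VC dimension is not enough.

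## Introduction

An agent that represents its knowledge as predictions has many questions and only one life in which to answer them. Off-policy learning addresses this difficulty by using the same experience to evaluate many options in parallel (Sutton et al., 2011). The agent will then choose among the options by looking at the answers, so the answers need to be accurate all at once.

Maei and Sutton (2010) designed GQ(λ) for this purpose, building on the gradient TD methods of Sutton et al. (2009). Their Theorem 3, whose proof is omitted, asserts convergence for one question when the traces have bounded second moments. That assumption often fails off-policy (Yu, 2012). Yu (2017) analyzed constrained versions of the two-time-scale algorithms, and Liu, Chen and Zhang (2025) proved convergence of unprojected single-time-scale GTD(λ). The strongest result we know is that of Mahadevan et al. (2026), who prove convergence of unprojected two-time-scale TDC(λ), the state-value counterpart of GQ(λ).

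Each of these theorems fixes the target policy before the data are drawn. None covers an option selected from an infinite class using the same data. Uniform guarantees are known for other estimators, based on independent episodes with a fixed horizon (Kearns, Mansour and Ng, 1999; Peshkin and Mukherjee, 2001; Yin, Bai and Wang, 2021). Peshkin and Mukherjee already bounded importance weights through minimax regret under logarithmic loss. GQ(λ) differs in that its traces have no fixed horizon and multiply its own iterates.

In this paper we strengthen the convergence theorem for GQ(λ) so that it holds uniformly over a class of questions (Theorem 3). We then find the rate of trace decay at which uniform convergence breaks down (Theorem 4). The breakdown can be severe. With threshold policies on a line, each fixed policy can be learned with probability one while, with probability one, the iterates are unbounded for a dense set of thresholds (Theorem 5).

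We first fix notation and recall the algorithm. The next two sections bound the largest trace in a class and average the updates uniformly. The last two sections before the conclusion prove convergence and establish the threshold.

## Notation and background

We consider a Markov decision process (MDP) with a standard Borel state space $\mathcal S$ and a finite action set $\mathcal A$. The behavior policy is fixed, with $b(s,a)\ge b_0>0$. The pairs $x_t=(s_t,a_t)$, $t\ge0$, form a Markov chain with kernel $P$ and natural filtration $\mathcal F_t$. We write $\mathbb E_x$ for expectation given $x_0=x$, and use one of two conditions.

**(E1)** There are an invariant distribution $\mu$, a number $\tau<1$ and a function $V$ such that $\|P^t(x,\cdot)-\mu\|_{TV}\le V(x)\tau^t$ and $\sup_t\mathbb E V(x_t)<\infty$.

**(E2)** $\mathcal S$ is finite, the chain has a unique invariant distribution $\mu$, and the step-size sequences are nonincreasing.

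A *question* is a tuple $q=(\pi,\beta,\lambda,z,r,\phi)$. It consists of a target policy $\pi$, termination and trace functions $\beta,\lambda:\mathcal S\to[0,1]$, an outcome $z(s)$, a reward $r(s,a)$, and a feature vector $\phi(s,a)$ of fixed dimension. Its *components* are the real functions $\pi(\cdot,a)$, $\beta$, $\lambda$, $z$, $r(\cdot,a)$ and $\phi_i(\cdot,a)$ on $\mathcal S$.

Throughout, $\mathcal Q$ is a class of questions with measurable, uniformly bounded components. To make suprema measurable, we assume that every class has a countable subclass from which each member is a pointwise limit of a sequence. This is automatic when $\mathcal S$ is countable. We write $|\cdot|$ for the Euclidean or operator norm, and $K$ for a changing constant that does not depend on $q$ or $t$.

Consider a complete binary tree whose internal nodes $u$ carry a state $s_u$ and a number $y_u$. A function class *$\varepsilon$-shatters* the tree if, for each root-to-leaf path, some member $f$ satisfies $f(s_u)\ge y_u+\varepsilon$ wherever the path turns right and $f(s_u)\le y_u-\varepsilon$ wherever it turns left. The supremum of the depths of such trees is the *sequential fat-shattering dimension* at scale $\varepsilon$. Requiring the labels to be constant on each level gives the ordinary *fat-shattering dimension*. Finiteness at all scales characterizes online learnability in the first case (Rakhlin, Sridharan and Tewari, 2015) and distribution-free uniform convergence in the second (Alon et al., 1997). For binary functions these are the Littlestone and VC dimensions.

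**(B)** As $q$ ranges over $\mathcal Q$, each component has finite fat-shattering dimension at every scale.

**(O)** The components $\pi(\cdot,a)$, $\beta$ and $\lambda$ have finite sequential fat-shattering dimension at every scale.

Both conditions hold if the components are totally bounded in the supremum norm. This covers all bounded classes on a finite state space, and all classes that are uniformly Lipschitz in a bounded finite-dimensional parameter.

We use one standard consequence of (B). Let $h^q(y)$ be uniformly bounded functions of a fixed-length tuple $y$ of state–action pairs. Suppose that $h^q(y)$ depends on $q$ only through the values of the components at the states in $y$, with a Lipschitz constant independent of $y$. Then, for independent $Y_i$ with any common law $\nu$,

$$\mathbb E\sup_q\Big|\frac1n\sum_{i=1}^n h^q(Y_i)-\nu h^q\Big|\le\varepsilon_n\to0,\tag{1}$$

where $\varepsilon_n$ does not depend on $\nu$. Indeed, at each fixed accuracy, a component class restricted to $n$ points has a maximum-norm cover of size $\exp O(\log^2n)$ (Alon et al., 1997). Products of these covers cover the functions $h^q$. Symmetrization and Hoeffding's maximal inequality then give (1). Only the components on which $h^q$ depends need finite dimension.

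## The GQ(λ) algorithm for a class of questions

We run one copy of GQ(λ) for each $q\in\mathcal Q$. All copies share the trajectory, the initial weights, and deterministic positive step sizes. We omit the superscript $q$ when possible, and write $\phi_t=\phi(x_t)$, $\beta_t=\beta(s_t)$, $r_{t+1}=r(x_t)$, and so on. Put

$$c_t=(1-\beta_t)\lambda_t\frac{\pi(s_t,a_t)}{b(s_t,a_t)},\qquad \kappa_t=(1-\beta_t)(1-\lambda_t),\qquad \bar\phi_t=\sum_a\pi(s_t,a)\phi(s_t,a).$$

The trace is $e_t=\phi_t+c_te_{t-1}$, with $e_{-1}=0$. Define

$$A_t=e_t\big(\phi_t-(1-\beta_{t+1})\bar\phi_{t+1}\big)^\top,\qquad g_t=(r_{t+1}+\beta_{t+1}z_{t+1})e_t,$$

$$C_t=\phi_t\phi_t^\top,\qquad D_t=\kappa_{t+1}\bar\phi_{t+1}e_t^\top.$$

The product of the TD error and the trace is $g_t-A_t\theta_t$, so the updates of Maei and Sutton are

$$\theta_{t+1}=\theta_t+\alpha_{\theta,t}\,(g_t-A_t\theta_t-D_tw_t),\tag{2}$$

$$w_{t+1}=w_t+\alpha_{w,t}\,(g_t-A_t\theta_t-C_tw_t).\tag{3}$$

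Let $A,g,C,D$ be the means of these coefficients for the two-sided stationary chain, with $e_t=\sum_{j\ge0}c_{t-j+1}\cdots c_t\,\phi_{t-j}$. This series converges in $L^1$ under the conditions below. When $A$ is nonsingular, the TD(λ) fixed point is $\theta_*=A^{-1}g$.

Averaging over $a_t$ and shifting time gives $\mathbb E[\phi_te_t^\top]=C+\mathbb E[(1-\beta_{t+1})\lambda_{t+1}\bar\phi_{t+1}e_t^\top]$ in the stationary chain. Hence, as in Maei and Sutton's derivation,

$$A^\top=C-D.\tag{4}$$

## Envelope of the eligibility traces

Let $\Lambda_k^q=c_1^q\cdots c_k^q$, and define

$$G_t=\sup_q|e_t^q|,\qquad \omega_k(p)=\sup_x\mathbb E_x\Big[\sup_q(\Lambda_k^q)^p\Big],\qquad\omega_k=\omega_k(1).$$

For $p\ge1$ we distinguish two conditions.

**(T$_p$)** For some $k$, $\ \sup_q\sup_x\mathbb E_x[(\Lambda_k^q)^p]<1$.

**(U$_p$)** For some $k$, $\ \omega_k<1$, and $\sup_t\mathbb E G_t^p<\infty$.

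The first concerns one question at a time. Note that $\mathbb E_x\Lambda_k^q$ is the expectation of $\prod_{j=1}^k(1-\beta_j)\lambda_j$ under the target policy. Thus (T$_1$) holds under discounting, and more generally whenever the options terminate within $k$ steps with probability bounded away from zero. Since

$$(\Lambda_k^q)^p\le b_0^{-k(p-1)}\Lambda_k^q,\tag{5}$$

condition (T$_1$) implies (T$_p$) for some $p>1$.

The second condition is what the convergence proof uses. The Markov property gives $\omega_{i+j}(p)\le\omega_i(p)\omega_j(p)$, so $\omega_j(p)$ decays geometrically once one term is below 1. Also $\omega_j\le\omega_j(p)^{1/p}$ and $\|G_t\|_p\le K\sum_j\omega_j(p)^{1/p}$. Therefore

$$\omega_k(p)<1\text{ for some }k\quad\Longrightarrow\quad(\mathrm U_p).\tag{6}$$

To pass from (T$_p$) to (U$_p$), we must move the supremum over questions inside an expectation. We use a known construction of experts (Littlestone, 1988; Ben-David, Pál and Shalev-Shwartz, 2009; Rakhlin, Sridharan and Tewari, 2015), called a global sequential cover by Wu et al. (2022). We include its proof.

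**Lemma 1.** *Let $F$ be a finite class of measurable functions $\mathcal S\to[0,1]$ with sequential dimension at most $d$ at scale $\varepsilon/2$. There are at most $(1+n(1+1/\varepsilon))^d$ measurable rules, each producing its $j$th output in $[0,1]$ from $s_1,\dots,s_j$, with the following property. For all $f\in F$ and all $s_1,\dots,s_n$, some rule is within $2\varepsilon$ of $f(s_j)$ for every $j\le n$.*

*Proof.* Put $\hat f=\varepsilon\lfloor f/\varepsilon\rfloor$. For $W\subseteq F$ let $W(s,v)=\{f\in W:\hat f(s)=v\}$, and give the empty class dimension $-1$. If $W$ is nonempty and $v'\ge v+2\varepsilon$, then $W(s,v)$ and $W(s,v')$ cannot both have the dimension of $W$. Otherwise we could join their trees under the root $(s,v+3\varepsilon/2)$ and obtain a deeper shattered tree.

A rule is specified by a list of at most $d$ pairs, each consisting of a time and a grid value. It starts with $W=F$. At a listed time $j$ it outputs the listed value $v$ and replaces $W$ by $W(s_j,v)$. At other times it outputs the least grid value maximizing the dimension of $W(s_j,v)$. The rule is measurable because it depends only on finitely many values $\hat f(s_j)$.

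Given $f$, list the pair $(j,\hat f(s_j))$ whenever the default output would differ from $\hat f(s_j)$ by at least $2\varepsilon$. Then $f$ stays in $W$, and each listed time lowers the dimension of $W$. So at most $d$ times are listed, and all outputs are within $2\varepsilon$ of $f(s_j)$. □

**Theorem 1.** *Moments of the envelope. For every $p\ge1$, conditions (O) and (T$_p$) imply (U$_p$).*

*Proof.* Take $k$ as in (T$_p$), let $\vartheta<1$ be the supremum there, and put $\varepsilon=(1-\vartheta)/4$. For a block $y=(x_1,\dots,x_k)$, let $h^q(y)=(\Lambda_k^q)^p$. By (1) there is an $M$ such that, for independent blocks $Y^1,\dots,Y^M$ generated from any common starting pair,

$$\mathbb E\sup_q\frac1M\sum_{m=1}^Mh^q(Y^m)\le\vartheta+\varepsilon.$$

Generate the chain in $n$ rounds. In round $i$, draw $M$ independent blocks $Y_i^m$ from the current pair. Then draw $J_i$ uniformly from $\{1,\dots,M\}$ and follow block $J_i$. The resulting path has the correct law. Put $Z_i=\sup_qM^{-1}\sum_mh^q(Y_i^m)$.

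Fix a finite $\mathcal Q_0\subseteq\mathcal Q$. Feed the states of *all* the blocks, round by round, to the rules of Lemma 1 for $\pi(\cdot,a)$, $\beta$ and $\lambda$, at a sufficiently small fixed accuracy. Substitute their outputs into the formula for $h^q$. This gives at most $N_n$ combined rules, where $N_n$ is polynomial in $n$ and independent of $\mathcal Q_0$. Each produces estimates $\hat h_i^1,\dots,\hat h_i^M\ge0$ before $J_i$ is drawn. For each $q\in\mathcal Q_0$, some rule has $|\hat h_i^m-h^q(Y_i^m)|\le\varepsilon$ for all $i,m$.

For each rule, set $v_i^m=\hat h_i^m+\varepsilon$ if the average of these $M$ numbers is at most $Z_i+2\varepsilon$. Otherwise set $v_i^m=0$ for all $m$. A rule that is accurate for $q$ is always in the first case, so

$$\max_{q\in\mathcal Q_0}(\Lambda_{nk}^q)^p\le\sum_{\text{rules}}\ \prod_{i=1}^nv_i^{J_i}.$$

For every rule, averaging first over $J_i$ shows that the mean of $v_i^{J_i}$ given the earlier rounds is at most $\vartheta+3\varepsilon$. Take expectations and let $\mathcal Q_0$ increase to the countable dense subclass. This gives $\omega_{nk}(p)\le N_n(\vartheta+3\varepsilon)^n$, which is below 1 for large $n$. Now apply (6). □

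## Averaging the updates

Collect the coefficients in a matrix $H_t^q=(A_t,g_t,C_t,D_t)$, and let $H^q$ be its stationary mean. Under (U$_p$),

$$|H_t^q|+|H^q|\le K(1+G_t).\tag{7}$$

For an interval $I$ of times, call $\alpha(I)=\sum_{t\in I}\alpha_t$ its $\alpha$-length. The next theorem verifies the averaging condition of Kushner and Clark (1978) uniformly in $q$. The proof uses truncated traces, as in Yu (2012), and a comparison with independent samples, as in Nobel and Dembo (1993).

**Theorem 2.** *Uniform averaging. Assume (B), either (E1) or (E2), and (U$_p$) with $p\in(1,2]$. Let $\alpha_t>0$ satisfy $\sum\alpha_t=\infty$ and $\sum\alpha_t^p<\infty$. With probability one, for every $T$, as $n\to\infty$,*

$$\sum_{t\in I}\alpha_t(1+G_t)\le K\alpha(I)+o(1),\tag{8}$$

$$\sup_q\Big|\sum_{t\in I}\alpha_t(H_t^q-H^q)\Big|=o(1),\tag{9}$$

*uniformly over intervals $I\subset[n,\infty)$ with $\alpha(I)\le T$.*

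*Proof.* Fix $\Delta\in(0,1/2]$. After finitely many steps, cut time into consecutive blocks $I_i$ with $\Delta\le\alpha(I_i)\le2\Delta$. We first prove (8) and (9) along these blocks.

*The old part of the trace.* Let $e_t^{q,k}$ consist of the terms of $e_t^q$ with lag less than $k$. It is bounded by a constant $B_k$. Put

$$R_t^k=\sup_q|e_t^q-e_t^{q,k}|,\qquad \xi_t^k=R_t^k-\mathbb E[R_t^k\mid\mathcal F_{t-k}],$$

with $R_t^k=\xi_t^k=0$ for $t<k$ and $G_t=0$ for $t<0$. The omitted part of the trace is $c_{t-k+1}\cdots c_t\,e_{t-k}$. Therefore

$$R_t^k\le\xi_t^k+\omega_kG_{t-k},\qquad G_t\le B_k+R_t^k.\tag{10}$$

Since $R_t^k\le G_t+B_k$, the $\xi_t^k$ are bounded in $L^p$. Along each residue class modulo $k$ they are martingale differences. For martingale differences and $p\le2$, we have $\mathbb E|\sum X_j|^p\le2\sum\mathbb E|X_j|^p$ (von Bahr and Esseen, 1965). Thus, for every shift $j\ge0$,

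$$\Big\|\sum_{t\in I_i}\alpha_t\xi^k_{t-j}\Big\|_p\le K_k\Big(\sum_{t\in I_i}\alpha_t^p\Big)^{1/p}.\tag{11}$$

The $p$th powers of the right side are summable in $i$. Any random variables obeying such a bound therefore tend to zero almost surely.

Choose $k_0$ with $\omega_{k_0}\le1/2$. Iterating (10) gives

$$G_t\le2B_{k_0}+\sum_{m\ge0}2^{-m}\xi^{k_0}_{t-mk_0}.$$

By (11) and Minkowski's inequality, for each fixed $j$ we have $\sum_{I_i}\alpha_tG_{t-j}\le2B_{k_0}\alpha(I_i)+o(1)$ almost surely. This proves (8) on the blocks. Using (10) and (11) again, for each $k$,

$$\sum_{t\in I_i}\alpha_tR_t^k\le2B_{k_0}\omega_k\,\alpha(I_i)+o(1).\tag{12}$$

*The recent part of the trace.* Replace $e_t^q$ by $e_t^{q,k}$ in one entry of $H_t^q$, and subtract the stationary mean of the result. For $t\ge k$ this gives a uniformly bounded function $f^q(Y_t)$ of $Y_t=(x_{t-k},\dots,x_{t+1})$. Let $\nu$ be the stationary law of $Y_t$, so that $\nu f^q=0$. We claim that

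$$\Psi_i:=\sup_q\Big|\sum_{t\in I_i}\alpha_tf^q(Y_t)\Big|\to0\quad\text{almost surely}.\tag{13}$$

Assume (E1) and fix $\varepsilon>0$. We first show that, for all large $\ell$ and every set $J$ of at most $\ell^2$ times $t\ge k$,

$$\mathbb E\Big(\sup_q\Big|\sum_{t\in J}f^q(Y_t)\Big|-\varepsilon\ell^2\Big)^+\le\ell^{-2}.\tag{14}$$

Discard the first $\ell$ elements of $J$, or all of them if there are fewer, at a cost of at most $K\ell$. Deal the others cyclically into $\ell$ piles. Each pile has at most $\ell$ times, all at least $\ell$ and spaced at least $\ell$ apart. By successive conditioning and (E1), the joint law of the $Y_t$ in a pile is within $K\ell\tau^{\ell-k-1}$ in total variation of a product of copies of $\nu$.

Under the product law, (1) bounds the expected supremum for a pile by $\varepsilon\ell/4$ when $\ell$ is large. By the bounded-differences inequality (McDiarmid, 1989), this supremum exceeds $\varepsilon\ell/2$ with probability exponentially small in $\ell$. A union bound over the piles shows that the supremum in (14) is at most $K\ell+\varepsilon\ell^2/2$, except with exponentially small probability. It is always at most $K\ell^2$, and (14) follows.

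Now let $m_i=\max_{I_i}\alpha_t$ and $\ell=\lceil m_i^{-1/2}\rceil$. The vector $(\alpha_t/m_i)_{t\in I_i}$ lies in the polytope $\{u\in[0,1]^{I_i}:\sum u_t\le\ell^2\}$. Its extreme points are the indicators of sets with at most $\ell^2$ elements. By convexity, (14) also holds for the sum with weights $\alpha_t/m_i$. Since $1\le m_i\ell^2\le4$, we obtain $\mathbb E(\Psi_i-4\varepsilon)^+\le m_i^2$ for large $i$. This is summable, which proves (13).

Under (E2), $Y_t$ is a finite chain with kernel $P_Y$ and unique invariant law $\nu$. It suffices to treat the finitely many functions $f=\mathbf 1\{\cdot=y\}-\nu(y)$, since every $f^q$ is a linear combination of them with bounded coefficients. Solve the Poisson equation $f=u-P_Yu$ and write

$$f(Y_t)=[u(Y_{t+1})-P_Yu(Y_t)]+[u(Y_t)-u(Y_{t+1})].$$

With weights $\alpha_t$, the first terms sum to an $L^2$-bounded martingale. The second terms contribute at most $Km_i$ on $I_i$, by summation by parts and monotonicity. So (13) holds here too.

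*Combining the parts.* Truncation changes $H_t^q$ by at most $KR_t^k$, and changes $H^q$ by at most $K\sum_{j\ge k}\omega_j$. Combining (12) and (13) and letting $k\to\infty$ proves (9) on the blocks.

A general interval with $\alpha(I)\le T$ consists of at most $T/\Delta$ whole blocks and two partial blocks. By (7) and the block version of (8), the partial blocks contribute at most $K\Delta+o(1)$ to either sum. Let $\Delta$ tend to zero along a sequence. □

## Uniform convergence of GQ(λ)

The remaining argument is deterministic. It follows the two-time-scale method of Borkar (1997), with errors measured relative to the size of the iterates, so that boundedness need not be assumed.

**Lemma 2.** *Let $a_t>0$ and square matrices $M_t,M$ satisfy*

$$\sum_{t=n}^{m-1}a_t(|M_t|+|M|)\le L,\qquad \max_{n\le j\le m}\Big|\sum_{t=n}^{j-1}a_t(M_t-M)\Big|\le\varepsilon.$$

*If $v_{t+1}=v_t+a_tM_tv_t$, $\ v'_{t+1}=v'_t+a_tMv'_t$ and $v'_n=v_n$, then $|v_j-v'_j|\le\varepsilon(1+L)e^{2L}|v_n|$ for $n\le j\le m$.*

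*Proof.* We have $|v_t|\le e^L|v_n|$ and $\sum|v_{t+1}-v_t|\le Le^L|v_n|$. Summation by parts bounds $|\sum_{t=n}^{j-1}a_t(M_t-M)v_t|$ by $\varepsilon(1+L)e^L|v_n|$. The difference $v_j-v'_j$ equals this sum plus $\sum_{t=n}^{j-1}a_tM(v_t-v'_t)$. The discrete Gronwall inequality finishes the proof. □

Let $\mathcal Q_\eta$ be the set of questions in $\mathcal Q$ for which the smallest singular values of $A$ and $C$ are at least $\eta$.

**Theorem 3.** *Uniform convergence of GQ(λ). Assume (B) and either (E1) or (E2). Let $p\in(1,2]$, and let*

$$\sum_t\alpha_{\theta,t}=\infty,\qquad\sum_t\alpha_{w,t}^p<\infty,\qquad\alpha_{\theta,t}/\alpha_{w,t}\to0.\tag{15}$$

*Assume (O) and (T$_p$), or more generally (U$_p$). Then with probability one, for all initial weights and every $\eta>0$,*

$$\sup_{q\in\mathcal Q_\eta}\big(|\theta_t^q-\theta_*^q|+|w_t^q|\big)\longrightarrow0.\tag{16}$$

*Proof.* By Theorem 1 we may assume (U$_p$). Both step-size sequences satisfy the hypotheses of Theorem 2. Fix a trajectory on which its conclusions hold for both, and fix $\eta$. All constants and $o(1)$ terms below are uniform over $\mathcal Q_\eta$. Put

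$$d_t=w_t-C^{-1}(g-A\theta_t),\qquad X_t=1+|\theta_t|.$$

*The fast time scale.* Choose $T$ with $e^{-\eta T}\le1/4$. After finitely many steps, cut time into intervals $[n_i,n_{i+1})$ whose $\alpha_w$-lengths lie in $[T,T+1]$. Their $\alpha_\theta$-lengths tend to zero.

Apply Lemma 2 on each interval, with $v_t=(\theta_t,w_t,1)$ and $a_t=\alpha_{w,t}$. In the comparison recursion, keep $\theta$ fixed and update $w$ with the mean coefficients. The rows for $\theta$ contribute $o(1)$ to the hypotheses, by (7) and by (8) for $\alpha_\theta$. The rows for $w$ are controlled by (8) and (9) for $\alpha_w$. The comparison recursion multiplies $d_t$ by $I-\alpha_{w,t}C$ at each step, and $|v_t|\le K(X_t+|d_t|)$.

Hence, for any fixed $\varepsilon\in(0,1/8]$, all large $i$, and $n=n_i\le t\le n_{i+1}$,

$$\begin{aligned}|X_t-X_n|&\le\varepsilon(X_n+|d_n|),\\ |d_t|&\le e^{-\eta\,\alpha_w([n,t))}|d_n|+\varepsilon(X_n+|d_n|).\end{aligned}\tag{17}$$

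Let $U_i=|d_{n_i}|-4\varepsilon X_{n_i}$. By (17),

$$U_{i+1}\le\big(\tfrac14+\varepsilon+4\varepsilon^2\big)|d_{n_i}|-(3-4\varepsilon)\varepsilon X_{n_i}\le\tfrac12U_i.$$

At any fixed time the iterates are bounded uniformly in $q$. So eventually $U_i\le\varepsilon$ for all $q\in\mathcal Q_\eta$, and therefore $|d_{n_i}|\le5\varepsilon X_{n_i}$. Then (17) gives $|d_t|\le10\varepsilon X_t$ at the intermediate times. Since $\varepsilon$ is arbitrary,

$$|d_t|=o(1)\,X_t.\tag{18}$$

*The slow time scale.* Rewrite (2) as

$$\theta_{t+1}=\theta_t+\alpha_{\theta,t}\big[g_t-A_t\theta_t-D_tC^{-1}(g-A\theta_t)-D_td_t\big].$$

Now take $v_t=(\theta_t,1)$. The term $D_td_t$ is the matrix $D_td_tv_t^\top/|v_t|^2$ applied to $v_t$. By (18), this matrix has norm $o(1)(1+G_t)$. Thus (8) and (9) allow us to apply Lemma 2, with error $o(1)$, on intervals of bounded $\alpha_\theta$-length. By (4), the drift of the comparison recursion is

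$$(I-DC^{-1})(g-A\theta)=-A^\top C^{-1}A\,(\theta-\theta_*).$$

On $\mathcal Q_\eta$, the vector $\theta_*$ is bounded, and the symmetric matrix $A^\top C^{-1}A$ has its eigenvalues in a fixed interval $[\eta',K]$ with $\eta'>0$. For $t$ in such an interval starting at $n$, we therefore have

$$|\theta_t-\theta_*|\le e^{-\eta'\alpha_\theta([n,t))}|\theta_n-\theta_*|+o(1)\big(1+|\theta_n-\theta_*|\big).\tag{19}$$

Use consecutive intervals with $\alpha_\theta$-lengths in $[T',T'+1]$, where $e^{-\eta'T'}\le1/4$. Eventually the value of $\sup_{\mathcal Q_\eta}|\theta-\theta_*|$ at each endpoint is at most half its previous value plus $o(1)$, so it tends to zero. Inequality (19) extends this to all times. Finally, $w_t=d_t-C^{-1}A(\theta_t-\theta_*)$ tends to zero uniformly, by (18). □

For a single terminating option in a finite MDP, (B) is trivial and (U$_2$) is just the assumption that the traces have bounded second moments. The case $p=2$ thus gives Maei and Sutton's theorem for a state–action chain with a unique invariant distribution, provided the chain is aperiodic or the step sizes are nonincreasing.

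Some such proviso is necessary. Let two states alternate with rewards 1 and 0, and take $\phi=\beta=1$ and $z=0$. Use $\alpha_{\theta,t}=2/(t+2)$ on the rewarded steps and $1/(t+2)$ on the others. Then $\theta_t\to2/3$, whereas $\theta_*=1/2$.

The exponent $p$ need not be known, because the step sizes

$$\alpha_{w,t}=\frac1{t+2},\qquad\alpha_{\theta,t}=\frac1{(t+2)\log(t+2)}\tag{20}$$

satisfy (15) for every $p>1$.

**Corollary 1.** *In a finite MDP with a unique invariant distribution, use the step sizes (20). On a single event of probability one, GQ(λ) converges for every question whose option terminates almost surely from each state and whose matrices $A$ and $C$ are nonsingular.*

*Proof.* For each $m$, consider the questions whose components are bounded by $m$ and for which $\sup_x\mathbb E_x\Lambda_m^q\le1/2$. This class satisfies (B) and (O), and by (5) it satisfies (T$_p$) for some $p>1$. These countably many classes cover all the questions concerned. Apply Theorem 3 to each. □

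## The threshold for uniform convergence

We now fix a class $\Pi$ of policies on an observation space $\mathcal O$, and constants $\beta,\lambda$ with

$$\gamma:=(1-\beta)\lambda<1.$$

An *environment* consists of an MDP and a behavior policy satisfying (E1), bounded functions $z,r,\phi$, and a measurable map $o:\mathcal S\to\mathcal O$. A policy acts through $\pi(o(s),\cdot)$, and the questions are indexed by $\pi\in\Pi$. Condition (T$_1$) holds with $k=1$. So, with the step sizes (20), each individual question with nonsingular $A$ and $C$ is learned with probability one.

Define the worst-case contextual Shtarkov sum

$$\mathrm{Sh}_k(\Pi)=\sup_{(o_u)}\ \sum_{a_1,\dots,a_k}\ \sup_{\pi\in\Pi}\ \prod_{j=1}^k\pi(o_{a_1\dots a_{j-1}},a_j).$$

The outer supremum is over trees assigning an observation $o_u$ to each action string $u$ of length less than $k$. Splitting a tree at depth $i$ gives $\mathrm{Sh}_{i+j}\le\mathrm{Sh}_i\,\mathrm{Sh}_j$. Hence

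$$\sigma(\Pi):=\lim_k\mathrm{Sh}_k^{1/k}=\inf_k\mathrm{Sh}_k^{1/k}\in[1,|\mathcal A|].$$

Liu, Attias and Roy (2024), extending Shtarkov (1987), showed that $\log\mathrm{Sh}_k$ is the minimax regret of $k$ rounds of prediction against $\Pi$ under logarithmic loss. Our proofs use only the definition.

For the negative results we use *resetting environments*, which have countably many states and start in a distinguished state $*$. At each step an independent coin, with probability $\varepsilon\in(0,1)$, resets the state to $*$. This state is entered in no other way. We take $\phi(s,a)=\mathbf 1\{s=*\}$, $r=1$ and $z=0$.

The resets give (E1) with constant $V$. For every policy, the stationary means are

$$C=\varepsilon,\qquad g=\mathbb Ee_t=\frac{\varepsilon}{1-\gamma},\qquad D=\frac{\kappa\,\varepsilon^2}{1-\gamma}\le\varepsilon^2.$$

By (4), $A\ge\varepsilon(1-\varepsilon)$. All the questions therefore lie in one $\mathcal Q_\eta$, and they even share the same fixed point.

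**Lemma 3.** *In a resetting environment, let $\Pi'$ be a class of policies, and let $\Gamma>1$ and $c_*>0$. Let $F_k$ be the event that the first reset occurs at time $k+2$ and that $\sup_{\pi\in\Pi'}\Lambda_k^\pi\ge c_*\Gamma^k$. Suppose that $\mathbb P(F_k)\ge c_*\Gamma^{-k}$ for all $k\ge k_0$. If $\sum\alpha_{\theta,t}=\infty$, then for any $\alpha_w$,*

$$\limsup_{t\to\infty}\ \sup_{\pi\in\Pi'}|\theta_t^\pi|=\infty\quad\text{almost surely}.$$

*Proof.* Put $u_t=\alpha_{\theta,t}/(1+\sum_{j\le t}\alpha_{\theta,j})$. The Abel–Dini theorem gives $\sum u_t=\infty$. This remains true if we keep only the times with $u_t\ge t^{-2}$. For these times let $k_t=k_0+\lceil\log_\Gamma(1/u_t)\rceil=O(\log t)$. Discard finitely many more, so that $k_t<t$.

Let $E_t$ be the event that a reset occurs at time $t-k_t$ and that $F_{k_t}$ holds for the path starting there. Then $\mathbb P(E_t)\ge\varepsilon c_*\Gamma^{-k_0-1}u_t$, so these probabilities have infinite sum.

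Take $t<t'$. If $t'-k_{t'}<t+2$, then $E_t$ requires a reset at time $t+2$ that $E_{t'}$ forbids. If $t'-k_{t'}>t+2$, the two events are independent. Equality holds for at most one $t$ for each $t'$. Hence the number of events that occur, among the first $n$, has variance at most three times its mean. By Chebyshev's inequality, infinitely many occur almost surely.

On $E_t$ we have $\phi_t=\bar\phi_{t+1}=0$, so (2) reduces to $\theta_{t+1}-\theta_t=\alpha_{\theta,t}e_t$. All terms of the trace are nonnegative. Keeping only the term from time $t-k_t$ gives

$$\sup_{\pi\in\Pi'}|\theta_{t+1}^\pi-\theta_t^\pi|\ge c_*\alpha_{\theta,t}\Gamma^{k_t}\ge c_*\Big(1+\sum_{j\le t}\alpha_{\theta,j}\Big).$$

The right side tends to infinity. □

**Theorem 4.** *The exact threshold.*

*(i) Suppose that $\gamma\sigma(\Pi)<1$ and that $\Pi$ has finite fat-shattering dimension at every scale. In every environment there is a $p\in(1,2]$, depending only on $\Pi$, $\gamma$ and $b_0$, such that (16) holds almost surely for any step sizes satisfying (15).*

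*(ii) Suppose that $\gamma\sigma(\Pi)>1$. There is a resetting environment in which, for any step sizes with $\sum\alpha_{\theta,t}=\infty$, we have $\limsup_t\sup_{\pi\in\Pi}|\theta_t^\pi|=\infty$ almost surely.*

*Proof.* (i) Represent the transitions as $s_{j+1}=\psi(s_j,a_j,\zeta_j)$, with independent uniform variables $\zeta_j$. Condition on $x_0$ and on all the $\zeta_j$. Then $o(s_j)$ is a function of $a_1,\dots,a_{j-1}$, so the observations form a tree. Each action string has conditional probability $\prod_jb(s_j,a_j)$, which cancels the denominator of $\Lambda_k^\pi$. Hence $\omega_k\le\gamma^k\mathrm{Sh}_k$, and this is below 1 for some $k$. By (5) and (6), condition (U$_p$) holds for $p$ close to 1. Apply Theorem 3.

(ii) Let $\Gamma=\gamma\sigma(\Pi)$, and choose $\varepsilon>0$ with $(1-\varepsilon)^3\Gamma\ge1$. For each $k\ge1$, choose a tree $(o_u^k)$ of depth $k$ whose Shtarkov sum $Z_k$ is at least $\sigma(\Pi)^k/2$. For $\mathbf a\in\mathcal A^k$, let $L_k(\mathbf a)$ be the corresponding term of that sum. Then $N_k=L_k/Z_k$ is Shtarkov's normalized maximum-likelihood distribution.

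The states are $*$, a waiting state $\dagger$, and the tree nodes $(k,u)$. Node $(k,u)$ has observation $o_u^k$, and the other two states have arbitrary observations. In the absence of a reset:

- From $*$, the process moves to the root of tree $k$ with probability $\varepsilon(1-\varepsilon)^{k-1}$.
- From $(k,u)$, action $a$ leads to $(k,ua)$, or to $\dagger$ if $u$ has length $k-1$.
- From $\dagger$, the process stays at $\dagger$.

The behavior policy is uniform at $*$ and $\dagger$. At $(k,u)$ it is $(1-\varepsilon)N_k(\cdot\mid u)+\varepsilon/|\mathcal A|$, where the conditional law of the next action is taken to be uniform if $u$ has zero mass. Thus we may take $b_0=\varepsilon/|\mathcal A|$.

Let $b_k$ be the law of the action string in an uninterrupted passage through tree $k$, so that $b_k\ge(1-\varepsilon)^kN_k$. Call $\mathbf a$ *good* if $b_k(\mathbf a)<2N_k(\mathbf a)$. The other strings have $N_k$-mass at most $1/2$. So the good strings have $b_k$-mass at least $(1-\varepsilon)^k/2$. On a good string,

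$$\sup_\pi\Lambda_k^\pi=\gamma^kZ_k\frac{N_k(\mathbf a)}{b_k(\mathbf a)}\ge\frac{\Gamma^k}4.$$

The probability that the first reset is at time $k+2$, that tree $k$ is chosen, and that the string is good is at least

$$\varepsilon(1-\varepsilon)^{k+1}\cdot\varepsilon(1-\varepsilon)^{k-1}\cdot\tfrac12(1-\varepsilon)^k\ge\tfrac12\varepsilon^2\,\Gamma^{-k}.$$

Lemma 3 applies with $c_*=\min(1/4,\varepsilon^2/2)$. □

The next corollary shows that condition (O) on the target policies cannot be weakened. It parallels the equivalence between sublinear logarithmic regret and finite sequential dimension, proved for two actions by Rakhlin and Sridharan (2015).

**Corollary 2.** *With the step sizes (20), the uniform convergence (16) holds almost surely for every $\gamma<1$ and in every environment if and only if $\Pi$ has finite sequential fat-shattering dimension at every scale.*

*Proof.* If the dimensions are finite, then (B), (O) and (T$_p$) hold for some $p>1$, and Theorem 3 applies.

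Otherwise, for some action $a^*$ and some $\varepsilon>0$, the functions $\pi(\cdot,a^*)$ $\varepsilon$-shatter trees of every depth $k$. In such a tree, let $a^*$ turn right and all other actions turn left. For each path, use the policy that witnesses it, and sum over the action strings that follow it. The result is at least the product of the factors $y_u+\varepsilon$ at right turns and $1-y_u+\varepsilon$ at left turns. The two factors at each node sum to $1+2\varepsilon$, so $\mathrm{Sh}_k\ge(1+2\varepsilon)^k$. Theorem 4(ii) now applies whenever $\gamma>1/(1+2\varepsilon)$. □

Failure does not require hidden state or a special behavior policy. Let $\mathcal S=\mathcal O$ be the dyadic rationals in $(0,1)$, and let $*=1/2$. The behavior policy chooses *left* or *right* with equal probability. In the absence of a reset, a state with reduced denominator $2^i$ moves by $2^{-i-1}$ in the chosen direction, as in a bisection search.

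For $u\in(0,1)$, the policy $\pi_u$ chooses *right* exactly when $s<u$. This class has VC dimension one. Every action string of the search agrees with some threshold, so $\sigma(\Pi)=2$. Theorem 4(i) gives uniform convergence for $\gamma<1/2$.

**Theorem 5.** *Exceptional policies. In this environment, let $1/2<\gamma<1$ and $2\gamma(1-\varepsilon)\ge1$. If $\sum\alpha_{\theta,t}=\infty$, then with probability one the set of thresholds $u$ for which $\theta_t^u$ is unbounded contains a dense $G_\delta$ subset of $(0,1)$.*

*Proof.* Fix an open dyadic interval $J$, and let $\Pi'$ consist of the policies with irrational thresholds in $J$. Without resets, the actions $a_0,\dots,a_k$ select a uniformly distributed dyadic interval of length $2^{-k-1}$. Every threshold in its interior agrees with all these actions, and so has $\Lambda_k=(2\gamma)^k$. For large $k$, the selected interval lies in $J$ with probability $|J|$. The first reset occurs at time $k+2$ with probability $\varepsilon(1-\varepsilon)^{k+1}$. Hence Lemma 3 applies with $\Gamma=2\gamma$ and $c_*=|J|\varepsilon(1-\varepsilon)$.

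With probability one, its conclusion holds for all dyadic $J$ at once. For each $t$, the function $u\mapsto\theta_t^u$ is constant near every irrational $u$, because only finitely many states have been visited. So for every integer $m$, the interior of $\{u:\sup_t|\theta_t^u|>m\}$ meets every $J$. The intersection of these dense open sets is a dense $G_\delta$, by Baire's theorem. □

With the step sizes (20), Theorem 3 and Fubini's theorem show that, almost surely, GQ(λ) also converges for Lebesgue-almost every threshold. The two behaviors coexist on the same trajectory.

## Conclusion

The convergence theorem for GQ(λ) extends from a single question to a whole class learned from one trajectory. For classes that are learnable online, the trace condition only has to be checked one question at a time, and it may allow infinite variance. Because the convergence is uniform, it also covers questions in $\mathcal Q_\eta$ selected after the data have been seen. For other policy classes of finite fat-shattering dimension, the critical rate of trace decay is $(1-\beta)\lambda=1/\sigma(\Pi)$. We have not settled the case of equality. Uniform rates of convergence, and changes to the algorithm that would make it safe above the threshold, are also left open.
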